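# Linear Cooling Is Critical for State Augmentation in Overfitted Gaussian Location Mixtures

Claude

*Autonomous unpublished manuscript*

**Summary**

State augmentation for marginal estimation (SAME) is known to find a global posterior mode when its number of replicas $\gamma(i)$ grows logarithmically, but it is run with linear growth. We determine the admissible growth for univariate Gaussian location mixtures with unit variance, flat priors, $T$ observations in $(-R,R)$, $R\ge1$, and $s\ge 50R^2$ components. Consider nondecreasing schedules that grow faster than $\log i$. Under a nondegeneracy condition, which almost every data set satisfies when $T\ge5100R^4$, SAME converges almost surely to the set of global maxima, from every starting point, if $\sum_i1/\gamma(i)=\infty$. If the sum is finite and the likelihood has a local maximum of a specified type, as happens on open sets of data, SAME fails with positive probability, however large $s$ is. Linear growth is thus the fastest power law that guarantees convergence. For $s\ge410R^2$ we also prove, without the nondegeneracy condition, that a sufficiently slow linear schedule gives an $\varepsilon$-optimal estimate in time polynomial in $T$, $s$ and $1/\varepsilon$.

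*Some key words:* Cooling schedule; Data augmentation; Maximum a posteriori; Overfitted mixture; Simulated annealing.

## 1 Introduction

### 1.1 Background

The SAME algorithm of Doucet & Robert (2000) maximizes a marginal posterior density by Gibbs sampling with $\gamma(i)$ copies of the missing data at iteration $i$; see also Doucet, Godsill & Robert (2002) and Gaetan & Yao (2003). Their theorem requires $\gamma(i)$ to be logarithmic. Their experiments use a linear schedule, and SAME still does better than EM and Monte Carlo EM. In their mixture example they notice that a weight may fall almost to zero and then recover.

General annealing theory does not account for this. When modes are separated by barriers of positive depth, logarithmic cooling is necessary (Hajek, 1988; Holley, Kusuoka & Stroock, 1989). For faster schedules, the theory of perturbed EM sequences gives convergence to stationary points (Fort & Moulines, 2003), and arguments like those of Pemantle (1990) exclude unstable ones. Neither excludes local maxima, which mixture likelihoods do have (Jin *et al.*, 2016).

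Existing global results for mixtures concern other objectives or other algorithms. For the population likelihood of a well-specified univariate model with free weights, all local maxima are global [21]. For a given sample this can fail with any number of components (§5.2). The particle methods of Chizat (2022) and Yan, Wang & Rigollet (2024) start from configurations that cover the parameter space. Finally, maximization over all mixing distributions is a concave problem (Lindsay, 1983), for which dedicated algorithms exist (Polyanskiy & Sellke, 2025). Our question is what the unmodified sampler does, from an arbitrary start, under the schedules used in practice.

### 1.2 Resolution

We show that vanishing weights are the means by which SAME leaves local maxima, and that they set the critical cooling rate. Informally, the mechanism has three stages.

First, with enough components, every stationary point has a redundant one. Second, two components at the same location exchange weight at random, with variance of order $1/\gamma(i)$ per iteration. When $\sum1/\gamma(i)$ diverges, one of them eventually loses all its observations. Third, an empty component is redrawn from the prior. If the current fit is not globally optimal, it has a fixed chance of landing where its weight grows geometrically.

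No barrier is crossed, and Hajek's series $\sum e^{-d\gamma(i)}$ is replaced by $\sum 1/\gamma(i)$. The delicate point is that, under a flat Dirichlet prior, the logarithm of a small weight has no drift of its own to leading order. The weight is driven to extinction by the fluctuations of its component's *location*.

The bound on the number of distinct components adapts the complex-analytic argument of Polyanskiy & Wu (2020). Our genericity statement extends to all stationary points a property that Polyanskiy & Sellke (2025) prove for the maximizer. Ascolani, Manildo & Zanella (2025) derive a Wright–Fisher limit for a mixture sampler under the prior, and van Havre *et al.* (2015) observe that extra components help samplers move between modes. To our knowledge, neither the criterion nor the polynomial bound below was known.

### 1.3 Plan

Section 2 sets up the model and Section 3 the algorithm. Section 4 states the results. Section 5 applies them and lists what is not covered. The proofs are in the Appendix.

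## 2 Estimation in Gaussian mixtures

Let $R\ge1$, $I=[-R,R]$ and $y_1,\dots,y_T\in(-R,R)$. The data are fixed and need not come from the model. We fit $\sum_{j=1}^s\pi_j\mathcal N(m_j,1)$, the hidden Markov model with independent states. The parameter $\theta=(\pi,m)$ ranges over $\Theta$, the product of the simplex and $I^s$. The prior is uniform on $\Theta$.

Put $f_t(m)=\exp\{-(y_t-m)^2/2\}$. For a probability measure $G$ on $I$, define

$$p_t(G)=\int f_t\,dG,\qquad \ell(G)=\frac1T\sum_t\log p_t(G),$$

$$D_G(m)=\frac1T\sum_t\frac{f_t(m)}{p_t(G)},\qquad h_G=\log D_G,\qquad M_G(m)=m+h_G'(m).$$

We write $\ell(\theta)$, $D_\theta$, and so on, when $G=G_\theta=\sum_j\pi_j\delta_{m_j}$. The MAP estimates are the maximizers of $\ell$ on $\Theta$.

Note that $e^{-2R^2}\le p_t\le1$, that $\int D_G\,dG=1$, and that $M_G(m)$ is a weighted mean of the data. Concavity of $\ell$ gives

$$\ell(G_1)-\ell(G)\le\int D_G\,d(G_1-G).\tag{1}$$

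Let $\ell^*$ be the maximum of $\ell$ over all $G$, and call $G$ *optimal* if it attains $\ell^*$. This happens if and only if $D_G\le1$ on $I$ (Lindsay, 1983). Call $G$ *stationary* if $D_G=1$ and $D_G'=0$ on its support. Optimal measures are stationary, because $D_G'$ points inwards at $\pm R$.

Let $k_y$ be the largest number of support points of a stationary measure. Appendix A-1 shows that

$$k_y<50R^2.\tag{2}$$

In particular, $\max_\Theta\ell=\ell^*$ when $s\ge k_y$.

## 3 State augmentation

### 3.1 The SAME algorithm

Given a schedule of positive integers $\gamma(i)$, the algorithm is as follows.

---

1. Start from any $\theta^{(0)}\in\Theta$.
2. At iteration $i\ge1$, put $\theta=\theta^{(i-1)}$.
   - Allocate each of $\gamma(i)$ copies of each $y_t$ independently, choosing component $j$ with probability $r_{tj}=\pi_jf_t(m_j)/p_t(\theta)$. Let $n_j$ and $\bar y_j$ be the number and the mean of the copies allocated to $j$.
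   - Draw independently $\pi^{(i)}\sim\mathcal D_s(n_1+1,\dots,n_s+1)$ and $m_j^{(i)}\sim\mathcal N(\bar y_j,1/n_j)$ restricted to $I$. The last law is uniform if $n_j=0$.

---

We write $N=\gamma T$ and $N_i=\gamma(i)T$. The kernel $K_\gamma$ of one iteration is reversible for $q_\gamma\propto e^{N\ell}$. Like every data augmentation kernel, it is positive semidefinite on $L^2(q_\gamma)$.

### 3.2 Relation to EM

The EM update $\theta^+$ of $\theta$ is

$$\pi_j^+=\pi_jD_\theta(m_j),\qquad m_j^+=M_\theta(m_j).$$

Departure from stationarity is measured by

$$\Delta(G)=\int\{(D_G-1)^2+(D_G')^2\}\,dG .$$

If $\tilde\theta\sim K_\gamma(\theta,\cdot)$, then (Appendix A-2)

$$E\,\ell(\tilde\theta)-\ell(\theta)\ge c\,\Delta(\theta)-C/N,\tag{3}$$

where $c,C>0$ do not depend on $\theta$ or $\gamma$.

## 4 Convergence properties

### 4.1 Assumptions

**Assumption 1.** $s>k_y$. By (2), it suffices that $s\ge50R^2$.

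**Assumption 2.** There are at most countably many stationary measures. For each of them, every $z\in I$ with $D_G(z)=1$ and $D_G'(z)=0$ is an atom of $G$ and satisfies $D_G''(z)\neq0$.

**Assumption 3.** The schedule is nondecreasing and $\gamma(i)/\log i\to\infty$.

Assumption 2 is generic (Appendix A-7).

**Proposition 1.** *If $T\ge5100R^4$, Assumption 2 holds for Lebesgue-almost every $y_{1:T}\in(-R,R)^T$.*

### 4.2 The critical cooling rate

Under Assumptions 2 and 3, $G_{\theta^{(i)}}$ converges to a stationary measure (Appendix A-3). Suppose that the limit is not optimal, that Assumption 1 holds and that $\sum1/\gamma(i)=\infty$. Then some weight becomes arbitrarily small infinitely often (Appendix A-4). On each such occasion, the chain has a probability bounded away from zero of leaving a fixed neighbourhood of the limit (Appendix A-5). This is a contradiction.

For the converse (Appendix A-6), call a stationary measure $G$ with $k$ atoms a *trap* if

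- it is not optimal;
- it is a strict local maximum of $\ell$ among measures with $k$ atoms;
- $D_G''<0$ at one of its atoms at least.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\theta^{(0)}$ be arbitrary.*

*(a) If*

$$\sum_{i\ge1}\frac1{\gamma(i)}=\infty,\tag{4}$$

*then almost surely $G_{\theta^{(i)}}$ converges to an optimal measure. In particular, the distance from $\theta^{(i)}$ to the set of MAP estimates tends to zero.*

*(b) If (4) fails and $G$ is a trap, then with positive probability $\ell(\theta^{(i)})\le\ell(G)<\ell^*$ for all large $i$.*

*Hence, for data that have a trap, (4) is necessary and sufficient for global convergence.*

Part (a) covers linear schedules of every positive slope. Part (b) covers $\gamma(i)=\lceil i^{1+\delta}\rceil$ for every $\delta>0$.

### 4.3 A polynomial time bound

Theorem 1 gives no rate. The next result is uniform over the data and does not use Assumptions 2 and 3 (Appendices A-8 and A-9).

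**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $s\ge410R^2$, $0<\varepsilon\le1$ and $N=\gamma T\ge C_0(sT/\varepsilon)^4$. Then, for all $y_{1:T}\in(-R,R)^T$, all $\theta\in\Theta$ and all $n\ge N^{19}$,*

$$K_\gamma^n\big(\theta,\{\ell<\ell^*-2\varepsilon\}\big)\le e^{-\varepsilon N/2}.$$

Since $\theta$ is arbitrary, the bound applies to the last iterate of the linear schedule $\gamma(i)=\lceil i/n\rceil$, $i\le\gamma n$. With the smallest admissible $\gamma$ and $n$, the total cost is polynomial in $T$, $s$ and $1/\varepsilon$. The degree of the polynomial does not depend on the dimension $2s-1$.

## 5 Applications

### 5.1 Random samples

Let the data be an independent sample from any density with sub-Gaussian tails. For $R$ a suitable multiple of $(\log T)^{1/2}$, they lie in $(-R,R)$ with probability tending to one, and $T\ge5100R^4$ for large $T$. With probability tending to one, both theorems therefore apply with $s$ of order $\log T$.

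### 5.2 Data with a trap

Let the empirical distribution of the data be $(\delta_{-b}+\delta_{b-2}+\delta_{b+2})/3$, with $R=b+3$. This configuration is modelled on that of Jin *et al.* (2016). As $b\to\infty$, the function $\ell\{u\delta_{-b+x_1}+(1-u)\delta_{b+x_2}\}$ converges locally in $C^2$ to

$$\tfrac13\log u+\tfrac23\log(1-u)-\tfrac16x_1^2-\tfrac13x_2^2-\tfrac43 .$$

For large $b$ it therefore has a nondegenerate local maximum $G$ near $(u,x_1,x_2)=(1/3,0,0)$. Moreover, locally in $C^2$,

$$D_G(-b+x)\to e^{-x^2/2},\qquad D_G(b+x)\to e^{-x^2/2}\cosh2x .$$

The first limit is strictly concave at $0$, and the second takes values above $1$. So $G$ is a trap.

These properties persist under small weak perturbations of the empirical distribution. For every large $T$, traps thus exist on a nonempty open set of data. For almost all data in that set and every $s\ge50R^2$, linear cooling succeeds and every higher power fails. Appendix A-6 also shows that EM fails there from an open set of starting values, for every $s\ge2$.

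### 5.3 Scope

We prove nothing for dependent hidden states, unknown variances or non-flat priors. Convergence in Theorem 1 is to the set of maximizers, and we do not claim that the law of $\theta^{(i)}$ approaches $q_{\gamma(i)}$ in total variation. The constants and exponents have not been optimized and are too large to guide tuning.

## Appendix

A tilde denotes a quantity evaluated at $\tilde\theta\sim K_\gamma(\theta,\cdot)$, and a superscript $+$ denotes one evaluated at $\theta^+$. Expectations of such quantities are conditional on $\theta$. We write $G_i=G_{\theta^{(i)}}$ and use the Wasserstein distance between measures on $I$. In A-2 to A-6, positive constants $c,C$ may depend on the data, $R$, $s$ and previously fixed quantities, but not on $\theta$ or $\gamma$.

### A-1: Interpolation and the bound (2)

Let $k_0=\lceil50R^2\rceil$.

**Lemma 1.** *For every $G$ and all distinct $z_1,\dots,z_{k_0}\in I$,*

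$$\max_j|D_G'(z_j)|\ge e^{-10R^2}\min_j\prod_{l\ne j}\frac{|z_j-z_l|}{3R}.$$

*Proof.* The function $D_G'(z)=T^{-1}\sum_t(y_t-z)f_t(z)/p_t$ is entire. At $z=2R$ all its terms have the same sign, so $|D_G'(2R)|\ge Re^{-4.5R^2}$. On the circle $|z|=7R$ its modulus is at most $8Re^{26.5R^2}$.

Let $P$ be its Lagrange interpolant at the $z_j$. Hermite's contour formula on that circle gives

$$|D_G'(2R)-P(2R)|\le\tfrac75\cdot8Re^{26.5R^2}2^{-k_0}\le\tfrac12Re^{-4.5R^2}.$$

Hence

$$\tfrac12e^{-4.5R^2}\le|P(2R)|\le\sum_j|D_G'(z_j)|\prod_{l\ne j}\frac{3R}{|z_j-z_l|}.$$

The lemma follows because $2k_0\le e^{5R^2}$. ∎

Thus $D_G'$ has at most $k_0-1$ zeros in $I$, which proves (2).

### A-2: One iteration

Put $\nu_j=N\pi_j^+=En_j$. It is comparable to $N\pi_j$, since $c\le D_\theta\le C$ on $I$. Put also $\xi_j=\tilde\pi_j/\pi_j^+-1$ and $\zeta_j=\tilde m_j-m_j^+$.

**Lemma 2.** *(i) If $\nu=\nu_j\ge1$, then*

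$$E\xi_j=\nu^{-1}+O(N^{-1}),\qquad E\xi_j^2=2\nu^{-1}+O(N^{-1}+\nu^{-2}),$$

$$E\zeta_j=O(\nu^{-1}),\qquad \operatorname{var}\zeta_j\ge c/\nu,\qquad E(\xi_j^4+\zeta_j^4)=O(\nu^{-2}).$$

*(ii) For fixed $\varphi\in C^2(I)$, the mean and the second moment of $\int\varphi\,d(\tilde G-G^+)$ are $O(1/N)$.*

*(iii) For fixed $\eta>0$, $\Pr(|\tilde\pi_j-\pi_j^+|>\eta)\le Ce^{-cN}$. If $\pi_j\ge\eta$, then also $\Pr(|\zeta_j|>\eta)\le Ce^{-cN}$.*

*Proof.* (i) The count $n_j$ is a sum of independent Bernoulli variables with parameters $O(\pi_j)$. Its variance is $\nu\{1+O(\pi_j)\}$ and its fourth central moment is $O(\nu^2)$.

Given the allocations, $\tilde\pi_j$ has a beta law with mean $(n_j+1)/(N+s)$, variance

$$\frac{(n_j+1)(N+s-n_j-1)}{(N+s)^2(N+s+1)},$$

and fourth central moment $O\{(n_j+1)^2/N^4\}$. The expectation of this variance is $\nu N^{-2}\{1+O(\pi_j+1/\nu)\}$. Since $\pi_j/\nu=O(1/N)$, the claims on $\xi_j$ follow.

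The variable $w=n_j(\bar y_j-m_j^+)$ is a sum of independent bounded terms, with $Ew=0$ and $Ew^4=O(\nu^2)$. The event $n_j<\nu/2$ has probability $O(\nu^{-2})$. Outside it,

$$\bar y_j-m_j^+=w/n_j=w/\nu+O(|w|\,|n_j-\nu|/\nu^2).$$

Given the allocations, $\tilde m_j-\bar y_j$ has mean $O(1/n_j)$ and fourth moment $O(1/n_j^2)$, because $\bar y_j$ stays away from $\pm R$. This gives the upper bounds on $\zeta_j$.

The conditional density of $\tilde m_j$ is at most $C(n_j+1)^{1/2}$, so its conditional variance is at least $c/(n_j+1)$. Jensen's inequality gives the lower bound.

(ii) If $\nu_j\ge1$, component $j$ contributes $\pi_j^+\{(1+\xi_j)\varphi(m_j^++\zeta_j)-\varphi(m_j^+)\}$, and we apply (i) and Taylor's formula. If $\nu_j<1$, both $\pi_j^+$ and $E\tilde\pi_j$ are $O(1/N)$.

(iii) Apply Hoeffding's inequality to $n_j$ and $w$, and then the beta and Gaussian tail bounds. ∎

Jensen's inequality with weights $r_{tj}$ gives the usual EM bound

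$$\ell(\theta^+)-\ell(\theta)\ge\sum_j\pi_j^+\{h_\theta(m_j)+\tfrac12h_\theta'(m_j)^2\}\ge c\Delta(\theta).\tag{5}$$

The second step uses $\sum_j\pi_jD_\theta(m_j)=1$ and $x\log x-x+1\ge c(x-1)^2$ for bounded $x>0$. Lemma 2(ii) with $\varphi=f_t$ gives $E\tilde\ell=\ell(\theta^+)+O(1/N)$ and $\operatorname{var}\tilde\ell=O(1/N)$. This proves (3). By the Cauchy–Schwarz inequality and Lemma 2(ii), we also have

$$\Big|\int\varphi\,d(G^+-G_\theta)\Big|\le C\Delta^{1/2},\qquad E\Big\{\int\varphi\,d(\tilde G-G_\theta)\Big\}^2\le C(\Delta+1/N).\tag{6}$$

### A-3: Convergence to a stationary measure

By Lemma 2(iii), Assumption 3 and the Borel–Cantelli lemma, the distance between $G_{i+1}$ and $G_i^+$ tends to zero almost surely. By (5),

$$\ell(G_{i+1})\ge\ell(G_i)+c\Delta(G_i)-o(1).$$

Let $b$ be a number that is not the value of $\ell$ at any stationary measure. By compactness, $\Delta$ is bounded away from zero where $\ell$ is close to $b$. So, for large $i$, $\ell(G_i)\ge b$ implies $\ell(G_{i+1})\ge b$. Such numbers $b$ are dense by Assumption 2, and therefore $\ell(G_i)$ converges.

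It follows that $\Delta(G_i)\to0$. By (6), the distance between $G_i$ and $G_{i+1}$ tends to zero. The limit set of $(G_i)$ is then a connected set of stationary measures. Being countable, it is a single point.

To prove Theorem 1(a), it suffices to fix a non-optimal stationary measure $G=\sum_{a=1}^ku_a\delta_{\mu_a}$ and to show that $\mathcal E=\{G_i\to G\}$ has probability zero. We assume (4) in A-4 and A-5.

### A-4: Some weight becomes small

Write $h=h_G$ and $M=M_G$. By Assumption 2, there is $r>0$ such that the intervals $B_a=[\mu_a-r,\mu_a+r]$ are disjoint subsets of $I$ on which $h''$ does not vanish. Call $a$ *stable* if $h''<0$ on $B_a$, and *unstable* otherwise.

Let $\mathcal U$ be a small neighbourhood of $G$. We shall shrink it several times, which does not affect constants already chosen. For $G_\theta\in\mathcal U$, the function $h_\theta''$ has the sign of $h''$ on $B_a$, and $|h_\theta''|\ge c$ there. Thus $h_\theta$ has a unique critical point $z_a$ in $B_a$, close to $\mu_a$, and

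$$c\,h_\theta'(m)^2\le\mp\{h_\theta(m)-h_\theta(z_a)\}\le C\,h_\theta'(m)^2,\qquad m\in B_a.\tag{7}$$

The upper sign applies when $a$ is stable.

Suppose that all weights are at least $\eta$, and that $J$ is a set of components with means in the same $B_a$. For $j\in J$, put $X_j=\pi_j/\sum_{l\in J}\pi_l$. By (7), $D_\theta(m_j)-D_\theta(m_l)=O(\Delta)$ for $j,l\in J$. Hence $X_j^+-X_j=O(\Delta)$, and Lemma 2(i) gives

$$E\tilde X_j-X_j=O(\Delta+1/N),\qquad\operatorname{var}\tilde X_j=O(1/N).\tag{8}$$

**Lemma 3.** *Almost surely on $\mathcal E$, $\liminf_i\min_j\pi_j^{(i)}=0$.*

*Proof.* Suppose that $\mathcal E$ occurs and that all weights eventually exceed some $\eta>0$. Each mean then approaches the set of atoms of $G$. Its increments tend to zero, by Lemma 2(iii) and because $\Delta(G_i)\to0$. So each mean converges to an atom. As $s>k$, two means have the same limit.

Fix $j\neq l$, $a$ and $\eta$. Let $\mathcal V$ be the set of $\theta$ such that $G_\theta\in\mathcal U_\eta$, all weights are at least $\eta$, and $m_j,m_l\in B_a$. Here $\mathcal U_\eta\subset\mathcal U$ is a neighbourhood of $G$ chosen below. It is enough to show that the chain leaves $\mathcal V$ almost surely after any large time.

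Put $X=\pi_j/(\pi_j+\pi_l)$ and $Y=X+\Lambda\ell$. By (3) and (8), for a large constant $\Lambda$,

$$E\tilde Y-Y\ge-C/N\quad\text{on }\mathcal V.$$

Outside an event of probability $O(N^{-2})$, both $n_j$ and $n_l$ are of order $N$. The conditional beta density of $\tilde X$ is then $O(N^{1/2})$. So there is $c_1>0$ such that, for large $N$,

$$\sup_x\Pr(|\tilde X-x|\le2c_1N^{-1/2})\le1/4.$$

The gradient of $\ell$ along $\Theta$ at $\theta^+$ is $O\{\Delta(\theta^+)^{1/2}\}$. Therefore

$$E|\tilde\ell-\ell(\theta^+)|\le C\{\Delta(\theta^+)^{1/2}N^{-1/2}+N^{-1}\}.$$

For $\mathcal U_\eta$ small and $N$ large, this gives $\Pr\{\Lambda|\tilde\ell-\ell(\theta^+)|>c_1N^{-1/2}\}\le1/4$. Consequently $|\tilde Y-Y|\ge c_1N^{-1/2}$ with probability at least $1/2$.

Now use $e^x\ge1+x+\min(x^2,1)/3$. For a large fixed $\lambda$ and all large $N$,

$$Ee^{\lambda(\tilde Y-Y)}\ge1-\frac{C\lambda}N+\frac{c_1^2\lambda^2}{6N}\ge1+\frac1N\quad\text{on }\mathcal V.$$

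Since $Y$ is bounded, the sum of $1/N_i$ up to the exit time from $\mathcal V$ has finite expectation. By (4), that time is almost surely finite. ∎

### A-5: Proof of Theorem 1(a)

Fix a component $j$, and abbreviate $m=m_j$, $\nu=\nu_j$, $\xi=\xi_j$ and $v=h_\theta'(m)$. We construct a supermartingale comparable to a small power of $\pi_j$.

*Step 1: the growth rate of a cluster.* Let $\chi_a$ be smooth with values in $[0,1]$, equal to $1$ within $r/2$ of $\mu_a$, and equal to $0$ beyond $3r/4$. Put $W_a(\theta)=u_a^{-1}\int\chi_a\,dG_\theta$ and $L_a=\psi(W_a)$. Here $\psi$ is a smooth bounded function that agrees with the logarithm near $1$.

For $G_\theta\in\mathcal U$ and every $x\in I$,

$$|D_\theta(x)\chi_a\{M_\theta(x)\}-D_\theta(z_a)\chi_a(x)|\le Ch_\theta'(x)^2.$$

This is trivial unless $|h_\theta'(x)|$ is below a small constant. In that case there are two possibilities. If $x\notin B_a$, both cut-offs vanish. If $x\in B_a$, then $x$ is within $r/4$ of $\mu_a$, both cut-offs equal $1$, and (7) applies.

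Integrating against $G_\theta$ gives $W_a^+=D_\theta(z_a)W_a+O(\Delta)$. By Lemma 2(ii) and (6),

$$E\tilde L_a-L_a=h_\theta(z_a)+O(\Delta+1/N),\qquad h_\theta(z_a)^2\le C\Delta.\tag{9}$$

*Step 2: fluctuations of the location.* Choose $r_0\le r/4$ so that $|m-\mu_a|\le r_0$ implies $|m^+-\mu_a|\le r/4$ when $G_\theta\in\mathcal U$. Call $[\mu_a-r_0,\mu_a+r_0]$ the *core* of $a$, and let $m$ belong to it.

By (6), $\tilde v=h'_{\tilde\theta}(\tilde m)$ differs from $h_\theta'(\tilde m)$ by a variable with second moment $O(\Delta+1/N)$. Also,

$$h_\theta'(\tilde m)=h_\theta'(m^+)+h_\theta''(m^+)\zeta_j+O(\zeta_j^2).$$

By Lemma 2(i), for large $\nu$ this has mean $h_\theta'(m^+)+O(1/\nu)$ and variance between $c/\nu$ and $C/\nu$. Since $m^+=m+v$, we have $|h_\theta'(m^+)|\le C|v|$. If $a$ is unstable, we also have $|h_\theta'(m^+)|\ge(1+c)|v|$.

Apply $(x+x')^2\ge(1-\delta)x^2-x'^2/\delta$ with a small fixed $\delta$. For large $\nu$, we obtain

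$$E\tilde v^2\ge(1+c)v^2\,1\{a\text{ unstable}\}+c/\nu-C(\Delta+1/N),\qquad E\tilde v^2\le C(v^2+\Delta+1/\nu).\tag{10}$$

*Step 3: a corrector.* Define the bounded quantities

$$H(\theta)=\sum_a\chi_a(m)\{L_a(\theta)+\beta_av^2\}+\Lambda\{\ell(\theta)-\ell(G)\},\qquad Z=h_\theta(m)-(\tilde H-H),$$

where the positive constants $\beta_a$ and $\Lambda$ are chosen as follows.

Let $m$ be in the core of $a$. Outside an event of probability $O(\nu^{-2})$, we have $\chi_a(\tilde m)=1$, and $Z$ equals

$$Z_a=h_\theta(m)-(\tilde L_a-L_a)-\beta_a(\tilde v^2-v^2)-\Lambda(\tilde\ell-\ell).$$

By (7) and (9), the first two terms have expectation at most $-cv^2+O(\Delta+1/N)$ if $a$ is stable, and at most $Cv^2+O(\Delta+1/N)$ if $a$ is unstable.

Take $\beta_a$ small for stable $a$ and large for unstable $a$. By (10), the total coefficient of $v^2$ is then negative in both cases. For stable $a$, require also that $\beta_ah'^2\le|h|/2$ on $B_a$, which (7) permits. Finally, take $\Lambda$ large and use (3). With (6), (9) and (10) for the second moment, we find that in the cores, for large $\nu$,

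$$EZ\le-c(v^2+\Delta+1/\nu)+C/N,\qquad EZ^2\le C(v^2+\Delta+1/\nu).\tag{11}$$

*Step 4: outside the cores.* The function $h(x)+x^2/2$ is convex, so

$$h\{M(x)\}\ge h(x)+h'(x)^2/2.\tag{12}$$

Since $G$ is not optimal, $\max_Ih>0$. Choose $\epsilon\in(0,\max_I h)$ that is not a critical value of $h$, and put

$$F=\{x\in I:h\{M(x)\}\ge\epsilon\}.$$

If $x\notin F$ and $h(x)>-\epsilon$, then (12) gives $|h(x)|<\epsilon$ and $h'(x)^2<4\epsilon$. By Assumption 2 and compactness, we may take $\epsilon$ so small that every such $x$ lies in a core.

It remains to consider $h(m)\le-\epsilon$. Then $m$ belongs to no unstable $B_a$, and our choice of $\beta_a$ gives

$$h(m)+\sum_a\chi_a(m)\beta_ah'(m)^2\le-\epsilon/2.$$

The terms in $\tilde v^2$ can only decrease $Z$. The quantities $L_a$, $\ell-\ell(G)$, $E|\tilde L_a|$ and $E|\tilde\ell-\ell(G)|$ are as small as we wish when $\mathcal U$ is small and $N$ is large. So are $h_\theta-h$ and $h_\theta'-h'$. Hence

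$$EZ\le-\epsilon/4\quad\text{if }h(m)\le-\epsilon.\tag{13}$$

*Step 5: the supermartingale.* For $0<\kappa<1$, put $V=(\pi_je^{-H})^\kappa$. Then $\tilde V/V=(1+\xi)^\kappa e^{\kappa Z}$.

On $(-1,\infty)$, the function $(1+\xi)^\kappa$ lies below its Taylor polynomial of degree three. By Lemma 2(i),

$$E(1+\xi)^\kappa\le1+\frac\kappa\nu-\frac{\kappa(1-\kappa)}\nu+C\kappa(\nu^{-3/2}+N^{-1}).$$

The terms of order $\kappa/\nu$ cancel.

Next, $|(1+\xi)^\kappa-1|\le2\kappa|\xi|$ unless $\xi<-1/2$, an event of probability $O(\nu^{-2})$. As $Z$ is bounded, expanding the product gives

$$E\tilde V/V\le1+\kappa\{EZ+C\kappa(EZ^2+\nu^{-1})+C(\nu^{-3/2}+N^{-1})\},$$

with $C$ independent of $\kappa$.

Recall that $1/N\le C\pi_j/\nu$. Choose $\kappa$ small, then $\nu_0$ large and $\eta_0$ small. By (11) and (13),

$$E\tilde V\le V-cV/\nu\le V-c'/N\tag{14}$$

whenever $G_\theta\in\mathcal U$, $m\notin F$, $\nu\ge\nu_0$ and $\pi_j\le\eta_0$. The second inequality holds because $V/\nu\ge c\pi_j^{\kappa-1}/N$.

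*Step 6: escape.* We claim that there is $p_0>0$ with the following property. If, at a large time, $G_\theta\in\mathcal U$ and either $m\in F$ or $\nu<\nu_0$, then the chain later leaves $\mathcal U$ with probability at least $p_0$.

We have $M(F)\subset\{h\ge\epsilon\}$. By (12) and the choice of $\epsilon$, $h\circ M>\epsilon$ on $\{h\ge\epsilon\}$. So $F_1=F\cap\{h\ge\epsilon/2\}$ contains a neighbourhood in $I$ of the compact set $M(F)$.

Take $\mathcal U$ small, and let $G_\theta\in\mathcal U$ and $m\in F$. By Lemma 2(i), the following hold together with probability at least $1-C/\nu$:

- $\tilde m\in F_1$;
- $\tilde\pi_j\ge c\pi_j$;
- $\tilde\pi_j\ge e^{\epsilon/4}\pi_j$, if $m\in F_1$.

Since $N_i$ is nondecreasing, the failure probabilities along a run of such successes sum to at most $C/\nu$, with $\nu$ evaluated at the start. Enlarge $\nu_0$ so that this is at most $1/2$ for $\nu\ge\nu_0$. A weight cannot grow geometrically for ever. So if $m\in F$ and $\nu\ge\nu_0$, the chain leaves $\mathcal U$ with probability at least $1/2$.

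If $\nu<\nu_0$, then $n_j=0$ with probability at least $e^{-2\nu_0}$ for large $N$. Given this event, $\tilde m$ is uniform and $\tilde\pi_j$ is an independent $\mathrm{Beta}(1,N+s-1)$ variable. The set $F$ contains the nonempty open set $\{h>\epsilon\}$. Hence, with probability bounded away from zero, the next state has $m\in F$ and $\nu\ge\nu_0$. The claim follows.

*Step 7: conclusion.* Start at a large time with $G_\theta\in\mathcal U$ and $\pi_j\le\eta_1$. Let $\tau$ be the first time at which one of the four conditions for (14) fails. By (14) and (4), $\tau$ is almost surely finite. Optional stopping gives

$$\Pr(\pi_j^{(\tau)}>\eta_0)\le C(\eta_1/\eta_0)^\kappa\le1/2$$

for small $\eta_1$. By Step 6, the chain leaves $\mathcal U$ with probability at least $p_0/2$.

Let $\mathcal E_n=\mathcal E\cap\{G_i\in\mathcal U\text{ for all }i\ge n\}$. By Lemma 3, almost surely on $\mathcal E_n$,

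$$\Pr(\mathcal E_n\mid\theta^{(0)},\dots,\theta^{(i)})\le1-p_0/2\quad\text{for infinitely many }i.$$

By Lévy's zero–one law, this conditional probability tends to $1$ almost surely on $\mathcal E_n$. So $\Pr(\mathcal E_n)=0$ for every $n$, and $\Pr(\mathcal E)=0$. ∎

### A-6: Proof of Theorem 1(b)

Let $G$ be a trap with $D_G''(\mu_1)<0$. Represent it by the parameter $\theta^\circ$ in which a set $J$ of $s-k+1$ components shares the atom $\mu_1$ equally, and every other atom has one component. Let $\mathcal V$ be a small closed ball around $\theta^\circ$. The derivation of (8) for this $J$ uses only $D_G''(\mu_1)\ne0$, so (8) holds on $\mathcal V$.

For $\theta\in\mathcal V$, let $\bar G$ be obtained from $G_\theta$ by merging the components in $J$ at their barycentre. The function $D_{\bar G}$ is strictly concave near $\mu_1$. By (1) and the definition of a trap,

$$\ell(\theta)\le\ell(\bar G)\le\ell(G),$$

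with equality throughout only if $G_\theta=G$. By compactness, a point of $\mathcal V$ is therefore close to $\theta^\circ$ whenever $\ell$ is close to $\ell(G)$ and all $X_j$, $j\in J$, are close to $1/|J|$.

Fix a small $\delta>0$ and a large time $i_0$. The kernel has a positive density. So, with positive probability, $\theta^{(i_0)}\in\mathcal V$ and the values of $\ell$ and the $X_j$ are within $\delta$ of their values at $\theta^\circ$.

Take the Doob decompositions of $\ell$ and the $X_j$ from time $i_0$, stopped on leaving $\mathcal V$. The martingale increments have variances $O(1/N_i)$. Also $E|\tilde\theta-\theta^+|^2=O(1/N)$ on $\mathcal V$. Since $\sum_{i>i_0}1/N_i$ is arbitrarily small, Doob's and Markov's inequalities give an event of conditional probability at least $1/2$ on which:

- all these martingales stay within $\delta$ of zero;
- $|\tilde\theta-\theta^+|\le\delta$ at every step up to the exit from $\mathcal V$.

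On this event, suppose that $\theta^{(i_0)},\dots,\theta^{(i)}\in\mathcal V$. By (3),

$$\ell(G)\ge\ell(\theta^{(i)})\ge\ell(G)-3\delta+c\sum_{i_0\le n<i}\Delta(\theta^{(n)}).$$

The last sum is thus $O(\delta)$, and (8) gives $X_j=1/|J|+O(\delta)$ at time $i$. Hence $\theta^{(i)}$ is close to $\theta^\circ$, uniformly in $i$. The EM map is continuous and fixes $\theta^\circ$, so $\theta^{(i+1)}\in\mathcal V$ if $\delta$ was chosen small enough. By induction the chain never leaves $\mathcal V$. ∎

The same induction without noise shows that EM stays in $\mathcal V$ when started close to $\theta^\circ$.

### A-7: Proof of Proposition 1

Fix $k<50R^2$, so that $2k(k+1)\le T$. Consider data with distinct coordinates. Let $G=\sum_{a=1}^ku_a\delta_{\mu_a}$, with distinct $\mu_a$ and positive $u_a$ that need not sum to one, and define $D_G$ as before. Consider three systems of equations in $(y,u,\mu)$, the third with an additional unknown $z\notin\{\mu_1,\dots,\mu_k\}$:

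1. $D_G(\mu_a)=1$ and $D_G'(\mu_a)=0$ for all $a$;
2. system 1 together with $D_G''(\mu_1)=0$;
3. system 1 together with $D_G(z)=1$ and $D_G'(z)=0$.

We show that in each system the left-hand sides have linearly independent differentials. A linear combination of them has the form $T^{-1}\sum_tP(y_t)/Q(y_t)$, where $Q(x)=\sum_au_ae^{\mu_ax-\mu_a^2/2}$. The function $P$ lies in the span of the $e^{\mu_ax}$ and $xe^{\mu_ax}$, enlarged by $x^2e^{\mu_1x}$ in system 2 and by $e^{zx},xe^{zx}$ in system 3. Only the trivial combination gives $P=0$.

Suppose that the differential of the combination vanishes. Differentiation in $y_t$ shows that $P'Q-PQ'$ vanishes at all $T$ data points. This function has the form $\sum_nP_n(x)e^{\lambda_nx}$, with polynomials $P_n$ satisfying $\sum_n(1+\deg P_n)\le2k(k+1)$. A nonzero function of this form has fewer than $2k(k+1)$ real zeros (Pólya & Szegő, 1976, Part V, Problem 75). So $P/Q$ is constant.

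Differentiation along the scaling of $u$ gives $\sum_tP(y_t)/Q(y_t)=0$. The constant is therefore zero, and the combination is trivial.

The three solution sets are thus manifolds of dimensions $T$, $T-1$ and $T-1$. The last two project onto null sets of data. By Sard's theorem, almost every $y$ has a discrete, hence countable, fibre in the first. A union over $k$ and the bound (2) complete the proof. ∎

### A-8: Releasing a component

From now on, constants are absolute. The use of linear dependence to free a unit is familiar from wide neural networks (Venturi, Bandeira & Bruna, 2019). Here the dependence is only approximate, and we derive it from approximate stationarity. Let $e_1,\dots,e_s$ be the vertices of the simplex.

**Lemma 4.** *Let $s\ge410R^2$, and let $\theta$ have positive weights and distinct means. At least one of the following holds.*

*(i) Some mean can be moved along a segment of $I$ on which $\ell$ is nondecreasing, with a total gain of at least $N^{-3/4}$.*

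*(ii) There is a vector $d$ with $\sum d_j=0$ and $\sum|d_j|=1$ such that $\ell(\pi+\lambda d,m)\ge\ell(\theta)-1/N$ from $\lambda=0$ until a weight vanishes. The vector $d$ belongs to a fixed list of at most $s^2$ measurable functions of $m$ alone.*

*Proof.* Put $A=e^{2R^2}$, and call a weight *light* if it is at most $1/(AN^{1/2})$.

Suppose that $\pi_j$ and $\pi_l$ are both light. Take $d=\pm(e_j-e_l)/2$, with the sign that makes the initial derivative of $\ell$ nonnegative. The second derivative is at least $-A^2/4$, and a weight vanishes by $\lambda=2/(AN^{1/2})$. So (ii) holds.

Now suppose that at most one weight is light and that (i) fails. As a function of $m_j\in I$, $\ell$ has second derivative at least $-2A^2\pi_j$, and its derivative at $\theta$ is $\pi_jD_\theta'(m_j)$. Moving $m_j$ by $D_\theta'(m_j)/(2A^2)$ therefore increases $\ell$ monotonically, by at least $\pi_jD_\theta'(m_j)^2/(4A^2)$. The move stays in $I$, because the derivative points inwards at $\pm R$. Hence every component that is not light satisfies

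$$|D_\theta'(m_j)|\le2e^{3R^2}N^{-1/8}.$$

Delete one of the first $8k_0+1\le s$ indices, leaving a set $J$ with no light weight. Put $\delta_{jl}=|m_j-m_l|/(3R)\le1$. By Lemma 1, every subset $J_0\subset J$ of size $k_0$ contains an index $j$ with

$$\prod_{l\in J_0\setminus\{j\}}\delta_{jl}\le e^{14R^2}N^{-1/8}.$$

Following Lovász (1966), split $J$ into eight classes so as to minimize the sum of $-\log\delta_{jl}$ over pairs in the same class. Moving one index cannot reduce this sum. So, for each $j$, its own class carries at most one eighth of $\sum_{l\in J\setminus\{j\}}(-\log\delta_{jl})$. Taking $J_0$ inside the largest class, we find an index $j$ with

$$\prod_{l\in J\setminus\{j\}}\delta_{jl}\le e^{112R^2}/N.\tag{15}$$

Put $b_j=\prod_{l\in J\setminus\{j\}}(m_j-m_l)^{-1}$ for $j\in J$, and $b_j=0$ otherwise. Let $d=b/\sum|b_j|$. The $b_j$ are the coefficients of a divided difference, so $\sum d_j=0$. Cauchy's formula on $|z|=7R$ gives

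$$\Big|\sum_jb_jf_t(m_j)\Big|\le7Re^{24.5R^2}(6R)^{-8k_0}.$$

Bounding $\sum|b_j|$ from below by (15), we obtain

$$\Big|\sum_jd_jf_t(m_j)\Big|\le\frac73\,2^{-8k_0}\frac{e^{136.5R^2}}N\le\frac1{2AN}.$$

A weight vanishes by $\lambda=2$, and $p_t\ge1/A$ throughout. So (ii) holds. ∎

### A-9: Proof of Theorem 2

We bound the norm of the kernel on the set of poor estimates, in the spirit of Zhang, Liang & Charikar (2017), using canonical paths (Jerrum & Sinclair, 1989). Write $K=K_\gamma$, $q=q_\gamma$ and $B=\{\ell<\ell^*-\varepsilon\}$. Taking $C_0$ large makes $N$ large, with $s/\varepsilon\le N^{1/4}$ and $R\le N^{1/8}$.

*Step 1: improving paths.* Consider paths made of three successive linear moves, any of which may be trivial:

$$\pi\to\pi+\lambda d,\qquad m_j\to m_j+b,\qquad\pi\to(1-\eta)\pi+\eta e_j.$$

Here $d$ is in the list of Lemma 4, $0\le\lambda\le2$, $|b|\le2R$ and $\eta\in\{0,\varepsilon/(16sT^2)\}$. We claim that almost every $\theta\in B$ starts such a path in $\Theta$, along which $\ell\ge\ell(\theta)-1/N$, and at whose end $\ell\ge\ell(\theta)+N^{-3/4}$.

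In case (i) of Lemma 4, the second move suffices. In case (ii), the first move reaches a point $\theta_1$ at which some $\pi_j=0$. If $\ell(\theta_1)\ge\ell^*-\varepsilon/2$, we stop.

Otherwise (1) gives $z\in I$ with $D_{\theta_1}(z)\ge1+\varepsilon/2$. Move $m_j$ to $z$, which does not change $\ell$. The numbers $\rho_t=\min\{f_t(z)/p_t(\theta_1),2T\}$ have mean at least $1+\varepsilon/2$. For $0\le\eta\le\varepsilon/(16sT^2)$, the third move gains at least

$$\frac1T\sum_t\log\{1+\eta(\rho_t-1)\}\ge\frac{\eta\varepsilon}2-4T^2\eta^2\ge\frac{\eta\varepsilon}4 .$$

Its final gain is at least $\varepsilon^2/(64sT^2)\ge2N^{-3/4}$, which proves the claim.

*Step 2: congestion.* We modify the path in three ways.

- Round $\lambda$ and $b$ towards zero to multiples of $N^{-2}$.
- Apply the map $\pi_l\to(1-1/N)\pi_l+1/(Ns)$, $1\le l\le s$, to every point of the rounded path.
- Prefix the segment from $\theta$ to its image under this map.

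Call the result $\Phi_u(\theta)$, $0\le u\le4$, with one unit of $u$ for each move. Its weights are at least $1-1/N$ times those on the original path, and its means differ from the original ones by at most $N^{-2}$. Since $\log f_t$ is $2R$-Lipschitz on $I$,

$$\ell\{\Phi_u(\theta)\}\ge\ell(\theta)-4/N,\qquad\ell\{\Phi_4(\theta)\}\ge\ell(\theta)+N^{-3/4}-3/N.$$

The path is determined by $\theta$ and a label, which consists of the index of $d$ and the values of $j,\lambda,b,\eta$. There are at most $N^6$ labels. Assign to $\theta$ the first label whose path stays in $\Theta$ and satisfies these inequalities.

For a fixed label and fixed $u$, the map $\Phi_u$ is a composition of a shear, a translation and homotheties of the simplex. It is injective. It multiplies Lebesgue measure by at least $\{(1-\eta)(1-1/N)\}^{s-1}\ge1/2$. Thus, for every $\varphi\ge0$,

$$\int_B\varphi\circ\Phi_u\,dq\le CN^6\int\varphi\,dq,\qquad\int_B\varphi\circ\Phi_4\,dq\le CN^6e^{-N^{1/4}}\int\varphi\,dq\le\frac18\int\varphi\,dq.\tag{16}$$

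*Step 3: contraction on $B$.* Let $f\in L^2(q)$ be bounded and vanish outside $B$. Put $g=Kf$, $\sigma^2=K(f^2)-g^2$ and

$$\mathcal Q=\int\sigma^2dq=\|f\|^2-\|g\|^2.$$

The spectrum of $K$ lies in $[0,1]$, so

$$\int_{B^c}g^2dq\le\|f-g\|^2\le\mathcal Q.$$

Let $E_0=\{\min_j\pi_j<N^{-3}\}$. Every new weight is stochastically larger than a $\mathrm{Beta}(1,N+s-1)$ variable. So $K(\theta,E_0)\le s(N+s)N^{-3}\le1/4$. By Jensen's inequality and reversibility,

$$\int_{E_0}g^2dq\le\int f(\theta)^2K(\theta,E_0)\,q(d\theta)\le\|f\|^2/4.$$

For $\theta\in B\setminus E_0$, all weights along the path are at least $N^{-3}$. Cut $[0,4]$ into $4N^5$ equal pieces. Across one piece, each $\log r_{tj}$ changes by $O(N^{-2})$. The laws of the $N$ allocations at its endpoints $\theta_1,\theta_2$ are then within $1/2$ in total variation. So $K(\theta_1,\cdot)$ and $K(\theta_2,\cdot)$ have a common part of mass at least $1/2$. Integrating over that part gives

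$$\{g(\theta_1)-g(\theta_2)\}^2\le4\{\sigma^2(\theta_1)+\sigma^2(\theta_2)\}.$$

Summing along the path, and using the Cauchy–Schwarz inequality and (16), we get

$$\int_{B\setminus E_0}g^2dq\le2\int_{B\setminus E_0}(g-g\circ\Phi_4)^2dq+2\int_Bg^2\circ\Phi_4\,dq\le CN^{16}\mathcal Q+\|f\|^2/4.$$

Adding the three bounds gives $\|f\|^2=\mathcal Q+\|g\|^2\le CN^{16}\mathcal Q+\|f\|^2/2$. Hence

$$\|Kf\|^2\le(1-N^{-17})\|f\|^2.\tag{17}$$

*Step 4: arbitrary starting points.* Given the allocations $x$, the density of the parameter with respect to the prior $p(d\theta)$ is at most $(N+s)^s(3RN^{1/2})^s\le N^{2s}$. By Bayes' formula, $\Pr(x\mid\theta)\le N^{2s}q(x)/q(\theta)$. Here $q(x)$ is the stationary probability of $x$, and $q(\theta)$ is the density of $q$ with respect to the prior.

It follows that $K(\theta,\cdot)\le N^{2s}q(\cdot)/q(\theta)$. By invariance of $q$, for every $n\ge1$,

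$$K^n(\theta,d\theta')\le N^{2s}e^{N\{\ell(\theta')-\ell(\theta)\}}p(d\theta')\le N^{2s}e^{2R^2N}q(d\theta').\tag{18}$$

By (17) and (18), the probability that the first $n\ge N^{19}$ iterates all lie in $B$ is at most

$$N^{2s}e^{2R^2N}(1-N^{-17})^{(n-1)/2}\le e^{-N}.$$

Otherwise, apply the strong Markov property at the first visit to $B^c$. By the first inequality in (18), the conditional probability that $\ell<\ell^*-2\varepsilon$ at time $n$ is at most $N^{2s}e^{-\varepsilon N}$. The sum of the two bounds is at most $e^{-\varepsilon N/2}$. ∎

## References

[1] Ascolani, F., Manildo, P. & Zanella, G. (2025). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

[2] Chizat, L. (2022). Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.* **194**, 487-532.

[3] Doucet, A., Godsill, S.J. & Robert, C.P. (2002). Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statist. Comput.* **12**, 77-84.

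[4] Doucet, A. & Robert, C.P. (2000). Maximum a posteriori parameter estimation for hidden Markov models. Manuscript.

[5] Fort, G. & Moulines, E. (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.* **31**, 1220-59.

[6] Gaetan, C. & Yao, J.-F. (2003). A multiple-imputation Metropolis version of the EM algorithm. *Biometrika* **90**, 643-54.

[7] Hajek, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.* **13**, 311-29.

[8] Holley, R., Kusuoka, S. & Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* **83**, 333-47.

[9] Jerrum, M. & Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* **18**, 1149-78.

[10] Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J. & Jordan, M.I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Adv. Neural Inf. Process. Syst.* **29**.

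[11] Lindsay, B.G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11**, 86-94.

[12] Lovász, L. (1966). On decomposition of graphs. *Studia Sci. Math. Hungar.* **1**, 237-8.

[13] Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Prob.* **18**, 698-712.

[14] Pólya, G. & Szegő, G. (1976). *Problems and Theorems in Analysis II.* Springer.

[15] Polyanskiy, Y. & Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.

[16] Polyanskiy, Y. & Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

[17] van Havre, Z., White, N., Rousseau, J. & Mengersen, K. (2015). Overfitting Bayesian mixture models with an unknown number of components. arXiv:1502.05427.

[18] Venturi, L., Bandeira, A.S. & Bruna, J. (2019). Spurious valleys in one-hidden-layer neural network optimization landscapes. *J. Mach. Learn. Res.* **20**(133), 1-34.

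[19] Yan, Y., Wang, K. & Rigollet, P. (2024). Learning Gaussian mixtures using the Wasserstein–Fisher–Rao gradient flow. *Ann. Statist.* **52**, 1774-95.

[20] Zhang, Y., Liang, P. & Charikar, M. (2017). A hitting time analysis of stochastic gradient Langevin dynamics. *Proc. 30th Conference on Learning Theory.*

[21] Global convergence of EM for univariate Gaussian mixtures with free weights (2026). Preprint, arXiv:2612.34252.
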